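# Storage versus Acceptance Tests for Uniform Generation in Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

**Storage versus Acceptance Tests for Uniform Generation in Convex Bodies.** A convex body $K$ of $R^d$, lying between the centered balls of radii $1$ and $d$, is summarized in a directory of $S$ bits. Points are then to be generated within total variation distance $1/4$ of the uniform law on $K$, using the directory and tests of the form $x\in K$. Only tests are counted, and all other computation is free. We show that for fixed $0<\alpha<1$ and $S=\exp(d^\alpha)$, the optimal number of tests per point, for the worst body, is $d^{2-2\alpha+o(1)}$.

**Speicherbedarf und Annahmetests bei der Erzeugung gleichverteilter Punkte in konvexen Körpern.** Ein konvexer Körper des $R^d$ zwischen den Kugeln mit Radien $1$ und $d$ werde durch $\exp(d^\alpha)$ Bits beschrieben, wobei $0<\alpha<1$ fest ist. Zählt man nur die Annahmetests, so sind im ungünstigsten Fall $d^{2-2\alpha+o(1)}$ Tests notwendig und hinreichend, um einen Punkt zu erzeugen, der bis auf Totalvariationsabstand $1/4$ gleichverteilt ist.

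## 1. Introduction

In the grid method of Devroye (1986), a set is examined once, a directory is built, and the directory then saves acceptance tests for every point that is generated. For a planar convex set, a grid of $n$ cells reduces the expected number of tests to $O(1/\sqrt n)$. In $R^d$, a grid with just two intervals per axis already has $2^d$ cells. It is natural to ask what a smaller directory can do when it may be organized in any way at all. There are two problems:

1. Designing a directory that saves tests for every convex body.
2. Showing that no directory of the same size saves more.

Let $B$ be the unit ball, and let $\mathcal K_d$ be the class of convex bodies with $B\subseteq K\subseteq dB$. By John's theorem, every convex body has an affine image in $\mathcal K_d$. A *method with storage $S$* consists of a map that assigns a string of $S$ bits (the directory) to each $K\in\mathcal K_d$, and a randomized algorithm (the generator). The generator reads the directory, makes adaptive tests $x\in K$, and returns a point. For every $K$, the law of this point must be within total variation distance $1/4$ of the uniform law on $K$. Let $T(d,S)$ be the infimum, over all methods, of the expected number of tests for the worst $K$. Nothing is charged for the set-up or for other computations.

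**Theorem 1:**

*For every fixed $0<\alpha<1$, as $d\to\infty$,*
$$T\big(d,\lceil \exp(d^\alpha)\rceil\big)=d^{\,2-2\alpha+o(1)}.$$

In this range the cost is thus $(d/\log S)^2$, up to a factor $d^{o(1)}$. By monotonicity, $T\ge d^{2-o(1)}$ when $\log S=d^{o(1)}$, and $T\le d^{o(1)}$ when $\log S\geq d^{1-o(1)}$.

For comparison, random walks need $d^2$ tests per point, up to logarithmic factors, once the body has been rounded and a warm start is available (Kannan, Lovász and Simonovits, 1997; Jia, Laddha, Lee and Vempala, 2021; Klartag, 2023). For generators without a directory, a linear lower bound appears in Goyal, Rademacher and Vempala (2015), and Vempala (2026) obtained a nearly quadratic one. These results do not say how the cost falls as the storage grows.

Most of our work goes into the upper bound (Sections 2 to 5). The grid cells are replaced by a continuous family of overlapping cells, which become thin near the boundary. The directory names a model body whose cells are almost the same as those of $K$. A cell is drawn from the model, and tests are needed only inside that cell. The lower bound is in Section 6.

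The main symbols are:

| | |
|---|---|
| $\gamma,\ \Gamma$ | standard normal law on $R^d$, and an independent vector with this law |
| $\lVert x\rVert_K$ | gauge of $K$, that is, $\inf\{t>0:x\in tK\}$ |
| $\mu$ | uniform law on $K$ |
| $\tau$ | fineness of the cells |
| $G,\ \nu$ | address of a cell, and its law |
| $\pi_g$ | cell with address $g$ (a probability law on $K$) |
| $m(g),\ \Sigma(g)$ | mean and covariance matrix of $\pi_g$ |
| TV, KL | total variation distance, relative entropy |

Throughout, $d$ is large. Constants $c,C$ may depend on fixed parameters, but not on $d$ or on the body.

## 2. Log-concave Laws

A law is isotropic if it has mean $0$ and covariance $I$. Its Poincaré constant is the least $P$ such that $\mathrm{Var} f\le P\,E|\nabla f|^2$ for all $f$. We need three substantial results.

**(A)** A log-concave law has $P\le C\log d\,\|\mathrm{Cov}\|$ (Klartag, 2023).

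**(B)** If $X$ is isotropic and log-concave and $0<\rho\le c/\log d$, then $\|\mathrm{Cov}(X\mid\rho X+\Gamma)\|\le2$ except with probability $\exp(-\log^2d)$. This is the covariance bound for the localization process of Eldan (2013). Klartag and Lehec (2025) show that the covariance reaches norm $2$ before time $t=\rho^2\le 1/(C\log^2d)$ with probability at most $e^{-1/(Ct)}$.

**(C)** If $X$ is isotropic and log-concave, then for every gauge, $E\|X\|$ and $E\|\Gamma\|$ are within a factor $C\log d$ of each other (Bizeul and Klartag, 2025, Theorem 1.5; one direction is due to Eldan and Lehec, 2014).

The following classical facts can be found in Brazitikos et al. (2014) and Bakry, Gentil and Ledoux (2014).

- An isotropic body lies between $B$ and $(d+1)B$.
- A norm of a log-concave vector exceeds $t$ times its mean with probability at most $2e^{-ct}$ (Borell's lemma).
- An isotropic log-concave density on the line is at most $1$, and has mass at least $1/e$ on each side of $0$.
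- A $t$-strongly log-concave law has $P\le1/t$. It satisfies the logarithmic Sobolev, Talagrand and concentration inequalities with the constants of the normal law of covariance $I/t$.

Tensors carry the Euclidean norm $|\cdot|$. For $F:R^d\to R^d$, let $\|D^jF\|$ be the operator norm of $D^jF:(R^d)^{\otimes j}\to R^d$. Then $|D^jF|^2\le d\,\|D^jF\|^2$. It is essential that the factor $d$ appears only once, whatever $j$ is.

**Lemma 1:**

*Let $k$ be fixed and $1\le j\le k$.*

*(a) Let $\pi$ be log-concave with Poincaré constant at most $P$, and let $a(u)$ be the mean of the law proportional to $e^{\langle u,w\rangle}\pi(dw)$. Then $\|Da(0)\|\le P$ and $\|D^ja(0)\|\le CP^{(j+1)/2}$.*

*(b) Let $e^{-W}$ be a smooth log-concave density with $\|D^i\nabla W\|\le M^{i+1}$ everywhere for $1\le i\le k$. Let $e^{-W_t}$ be its convolution with $N(0,tI)$, where $t\le M^{-2}$. Then $\|D^j\nabla W_t\|\le CM^{j+1}$.*

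**Proof of Lemma 1:**

We use an induction of the kind applied to polynomials by Liu and Li (2022). Let $\pi_u\propto e^{F(u,w)}\pi(dw)$, where $F(0,\cdot)=0$ and $\|D_u^i\nabla_wF(0,w)\|\le L^i/\sqrt P$ for $1\le i\le k$. Put $r=d\pi_u/d\pi$ and $Q_j=D_u^jr|_{u=0}$. We claim that for every tensor $H$,
$$E\langle Q_j,H\rangle^2\le CL^{2j}|H|^2. \tag{1}$$
We may take $H$ symmetric. We have $Q_0=1$, and $EQ_j=0$ for $j\ge1$. Differentiating $\nabla_wr=r\nabla_wF$ gives
$$\nabla_w\langle Q_j,H\rangle=\sum_{i=1}^j\binom ji\,D_u^i\nabla_wF\,[H\cdot Q_{j-i}],$$
where the dot contracts $j-i$ indices. Summing the induction hypothesis over the free indices gives $E|H\cdot Q_{j-i}|^2\le CL^{2(j-i)}|H|^2$. The Poincaré inequality now yields (1).

For (a), take $F=\langle u,w\rangle$ and $L=\sqrt P$. Then $Da(0)$ is the covariance of $\pi$, and $D^ja(0)[H]=\mathrm{Cov}(w,\langle Q_j,H\rangle)$. Apply the Cauchy–Schwarz inequality in each direction.

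For (b), note that $\nabla W_t(z+u)=\int\nabla W(z+u+w)\,\pi_u(dw)$, where $\pi_u\propto\exp(-W(z+u+w)-|w|^2/2t)$. Here (1) holds with $P=t$ and $L=M$. By Leibniz's rule,
$$D^j\nabla W_t(z)[H]=\sum_{i=0}^j\binom ji E\,D^i\nabla W[H\cdot Q_{j-i}].$$
The terms with $i\ge1$ have norm at most $CM^{j+1}|H|$. The term with $i=0$ is a covariance. It obeys the same bound, since $\nabla W$ has variance at most $tM^4\le M^2$ in each direction. ∎

After heavy smoothing, a log-concave law is determined by a few moments. The proof combines polynomial regression with Girsanov's theorem, as in Gatmiry, Kelner and Lee (2024).

**Lemma 2:**

*Fix $\delta>0$ and put $\rho=d^{-\delta}$. There are constants $k_0,b_0$, depending only on $\delta$, with the following property. If $X,X'$ are isotropic and log-concave, and their mixed moments of order at most $2k_0$ differ by at most $d^{-b_0}$, then $\mathrm{TV}(\rho X+\Gamma,\rho X'+\Gamma)=o(1)$.*

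**Proof of Lemma 2:**

For $0<r\le\rho$, put $Z=rX+\Gamma$ and $v(z)=E(X\mid Z=z)$. Since $\|\mathrm{Cov}(X\mid Z)\|\le E(|X|^2\mid Z)$, fact (B) and the Cauchy–Schwarz inequality show that every fixed moment of this norm is bounded. By (A) and Lemma 1(a),
$$E|D^kv(Z)|^2\le Cd\,r^{2k}\log^{k+1}d .$$

Let $p$ be the polynomial map of degree less than $k$ with $ED^jp(Z)=ED^jv(Z)$ for $0\le j<k$. This is a triangular system, and it shows that the coefficients of $p$ are at most $d^C$. By (A), $Z$ has Poincaré constant at most $C\log d$. Applying the Poincaré inequality $k$ times, with $k=k_0$ large enough, we get
$$E|v(Z)-p(Z)|^2\le(C\log d)^kE|D^kv(Z)|^2\le d^{-3}.$$

Define $Z',v',p'$ in the same way from $X'$. Put $e=E|X-v(Z)|^2$ and $e'=E|X'-v'(Z')|^2$. The mean square error of the predictor $p$, or $p'$, is a linear combination of moments of order at most $2k_0$. For $b_0$ large, it changes by at most $d^{-3}$ when $X$ and $X'$ are exchanged. Using $p'$ we find $e\le e'+2d^{-3}$. Using $p$ we find
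$$E|v'(Z')-p(Z')|^2=E|X'-p(Z')|^2-e'\le e-e'+2d^{-3}\le4d^{-3}.$$
Project the values of $p$ onto the ball $dB$. By Borell's lemma, both errors remain $O(d^{-3})$.

Let $B_t$ be a Brownian motion. In its own filtration, $\theta_t=tX+B_t$ is a Brownian motion with drift $v(\theta_t/\sqrt t)$, where $r=\sqrt t$. The same holds for $X'$ with $v'$. Compare both processes on $[0,\rho^2]$ with the diffusion whose drift is the projected $p$. By Girsanov's theorem, both relative entropies are $O(d^{-3})$. Pinsker's inequality finishes the proof. ∎

## 3. Cells Adapted to a Convex Body

In this section and the next, $K$ is isotropic, $X$ is uniform in $K$, and $d^c\le\tau\le d$. We look for functions $\varphi,\psi$ on $R^d$ such that
$$e^{\tau\psi(x)}=\int e^{\tau\langle g,x\rangle-(\tau-1)\varphi(g)}\,\gamma(dg),\qquad e^{\tau\varphi(g)}=\int e^{\tau\langle g,x\rangle-\tau\psi(x)}\,\mu(dx). \tag{2}$$
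Given $X=x$, the address $G$ is drawn from the density
$$q(g\mid x)=e^{\tau\langle g,x\rangle-(\tau-1)\varphi(g)-\tau\psi(x)}\,\gamma(g).$$
The cell $\pi_g$ is the conditional law of $X$ given $G=g$. It is proportional to $e^{\tau\langle g,x\rangle-\tau\psi(x)}$ on $K$.

Equations (2) have the form of the scaling equations of unbalanced entropic transport (Chizat et al., 2018). Exponential families like $q$ were used for sampling by Gopi et al. (2023). The Hessian argument below is that of Chewi and Pooladian (2023). The factor $\tau-1$ makes it work although $\mu$ is not strongly log-concave.

**Lemma 3:**

*System (2) has a smooth solution with the following properties.*

*(i) $0\le D^2\varphi\le I$ and $I\le D^2\psi\le\tau I$.*

*(ii) The law of $G$ is $\nu=e^\varphi\gamma$. It is log-concave and centered, and $I\le\mathrm{Cov}\,G\le3I$.*

*(iii) The $j$-th cumulant tensor of $\pi_g$ is $\tau^{1-j}D^j\varphi(g)$. In particular, $m=\nabla\varphi$. For fixed $j\geq 1$, $\|D^j\nabla\varphi\|\le C\tau^{(j-1)/2}$.*

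**Proof of Lemma 3:**

Given $\varphi$, compute $\psi$ from the first equation and a new function $\mathcal T\varphi$ from the second. The map $\mathcal T$ preserves order.

Suppose that $0\le D^2\varphi\le I$. Then the Hessian of $-\log q(\cdot\mid x)$ lies between $I$ and $\tau I$. By the Cramér–Rao and Poincaré inequalities, $D^2\psi=\tau\,\mathrm{Cov}(G\mid x)$ also lies between $I$ and $\tau I$. Hence $\pi_g$ is $\tau$-strongly log-concave, and $D^2\mathcal T\varphi=\tau\,\mathrm{Cov}\,\pi_g$ lies between $0$ and $I$.

Put $\varphi_-=-\tau^2d$ and $\varphi_+=|g|^2/2+\tau^2d$. Gaussian integration gives
$$\tau\mathcal T\varphi_+\le\tau|g|^2/2+\tfrac d2\log\tau+(\tau-1)\tau^2d\le\tau\varphi_+ .$$
Gaussian integration and Jensen's inequality give $\tau\mathcal T\varphi_-\ge-\tau^2d/2-(\tau-1)\tau^2d\ge\tau\varphi_-$. Thus the iterates of $\varphi_-$ increase and stay below $\varphi_+$. By monotone and dominated convergence, their limit $\varphi$ solves (2). It is smooth, being the logarithm of a Laplace transform. Both $\varphi$ and $W=|g|^2/2-\varphi$ are convex, as limits of convex functions. This proves (i).

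The formula for $\nu$ follows from (2), and (iii) follows from (2) and Lemma 1(a). Since $E\nabla W(G)=0$, we have $EG=Em(G)=0$. For a unit vector $v$, integration by parts gives $E\langle v,G\rangle^2=1+E\langle v,X\rangle\langle v,G\rangle$, whence $E\langle v,G\rangle^2\le3$. Finally, $\mathrm{Cov}\,G\ge I$ by the Cramér–Rao inequality, because $D^2W\le I$. ∎

The next lemma takes the place of the count of bad rectangles in a grid. Shrinking $K$ by a factor $1-u$ toward a fixed point removes a fraction of about $ud$ of the volume. Shrinking toward the center of the current cell removes only about $ud/\tau$. The computation was suggested by an integral estimate for optimal transport maps (Kolesnikov, 2013).

**Lemma 4:**

*For $0<u\le2d^{-6}$,*
$$P\big(X\notin(1-u)K+u\,m(G),\ |G|\le d\big)\le Cu\,\frac d\tau\log^3d .$$
*Also, $\Sigma(g)\ge d^{-13}I$ whenever $|g|\le d$.*

**Proof of Lemma 4:**

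The map $\nabla\psi(x)=E(G\mid X=x)$ is $\tau$-Lipschitz and has mean zero under $\mu$. Therefore
$$|\nabla_x\log q(g\mid x)|=\tau|g-\nabla\psi(x)|\le Cd^3\qquad(x\in K,\ |g|\le d). \tag{3}$$
Let $n(y)$ be the outer normal at $y\in\partial K$, and put $f(x)=E(m(G)\mid X=x)$. For each $g$, use polar coordinates about $m(g)\in K$, and note that $\langle n,y-m(g)\rangle\geq0$. By (3), the probability in question is at most $2uJ$, where
$$J=\frac1{\mathrm{vol}\,K}\int_{\partial K}\int\langle n,y-m(g)\rangle\,q(g\mid y)\,dg\,dy=d-E\,\mathrm{div}f(X).$$
The last step is the divergence theorem.

Differentiation gives $\mathrm{div}f(x)=\tau\,\mathrm{tr}\,\mathrm{Cov}(m(G),G\mid x)$. Integration by parts in $g$ gives
$$\mathrm{tr}\,\mathrm{Cov}\big((\tau-1)m(G)+G,\ G\mid x\big)=d .$$
Since $\mathrm{tr}\,\mathrm{Cov}(G\mid x)=\Delta\psi/\tau\le d$, we conclude that $\mathrm{div}f\ge d-\Delta\psi/\tau$. Now apply the divergence theorem again, together with $\langle n,z\rangle\le\langle n,y\rangle\|z\|_K$:
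$$J\le\frac{E\Delta\psi(X)}\tau=\frac1{\tau\,\mathrm{vol}\,K}\int_{\partial K}\langle n,\nabla\psi\rangle\le\frac d\tau\,E\|\nabla\psi(X^*)\|_K,\qquad X^*=\frac X{\|X\|_K}.$$

The event $\mathcal E=[\|X\|_K\ge1-d^{-3}]$ is independent of $X^*$ and has probability at least $d^{-3}$. On it, $|\nabla\psi(X^*)-\nabla\psi(X)|\le1$. Thus
$$E\|\nabla\psi(X^*)\|_K\le1+E(\|G\|_K\mid\mathcal E).$$
By (C), $E\|\Gamma\|_K\le C\log d$. By (C) again and Lemma 3(ii), the norm $\max(\|G\|_K,\|-G\|_K)$ has mean at most $C\log^2d$. Borell's lemma gives $E(\|G\|_K\mid\mathcal E)\le C\log^3d$, which proves the first claim.

For the second claim, let $Z$ have law $\pi_g$, let $|v|=1$, and take $u=d^{-6}$. The maps $x\mapsto(1-u)x\pm uv$ send $K$ into itself. By (3), they change the law of $Z$ by $o(1)$ in total variation. If $\mathrm{Var}\langle v,Z\rangle<u^2/4$, then Chebyshev's inequality puts the two images at distance at least $1/2$ from each other, a contradiction. ∎

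## 4. The Directory

We now show that $\nu$ can be described with about $e^\tau$ bits. Since $\nu=e^\varphi\gamma$, this also describes $\varphi$. We transport $\gamma$ to $\nu$ along the heat flow (Kim and Milman, 2012), and control the map through (B), much as Mikulincer and Shenfeld (2024) do for first derivatives.

**Lemma 5:**

*Fix $\delta>0$ and $b\ge1$. The isotropic convex bodies can be divided into classes, labeled by strings of at most $\exp(\tau d^{2\delta})$ bits, so that the addresses $G,G'$ of any two bodies in one class can be coupled with $P(|G-G'|>d^{-b})\le d^{-b}$.*

**Proof of Lemma 5:**

Let $k$ be a large fixed integer, and put $\bar G=(\mathrm{Cov}\,G)^{-1/2}G$. By Lemma 3, its density $e^{-\bar W}$ satisfies the hypothesis of Lemma 1(b) with $M=\sqrt\tau$.

Put $Z_\rho=\rho\bar G+\Gamma$ and $v_\rho(z)=E(\bar G\mid Z_\rho=z)$. This field is Lipschitz. By the continuity equation, the flow $dz/d\rho=v_\rho(z)$ carries the law of $Z_{\rho_1}$ to that of $Z_{\rho_2}$. We take $\rho_1=d^{-b-2}$ and $\rho_2=d^{b+2}$, and start the flow from $\Gamma$ instead of $Z_{\rho_1}$. These two starting laws are within $\rho_1\sqrt d$ in total variation. Moreover, by Jensen's inequality, the density of $Z_{\rho_1}$ is at least $e^{-\rho_1^2d/2}\gamma\ge\gamma/2$. Let $F(\Gamma)$ be the end point divided by $\rho_2$.

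We bound the derivatives of the field along a trajectory. For $\rho\le M$, define
$$a(\rho)^2=\min\big(\rho^{-2},\ C\log d\,\|\mathrm{Cov}(\bar G\mid Z_\rho=z(\rho))\|\big).$$
This bounds the Poincaré constant of the conditional law. Since $\rho a\le1$, Lemma 1(a) gives $\|Dv_\rho\|\le a$ and $\|D^jv_\rho\|\le Ca$ for $j\le k$.

For $\rho\ge M$ we use the variable $\zeta=Mz/\rho$. With $t=\rho^{-2}$, we have $v_\rho(z)=z/\rho-t\nabla\bar W_t(z/\rho)$, so that
$$d\zeta/d\rho=-M\rho^{-3}\,\nabla\bar W_t(\zeta/M).$$
By Lemma 1(b), this field obeys the same bounds with $a(\rho)=CM^2\rho^{-3}$.

Put $w(\rho)=\int_{\rho_1}^\rho a$. Let $y_j$ be the operator norm of the $j$-th derivative of the state ($z$ first, then $\zeta$) with respect to the starting point. Then $y_1\le e^w$. Operator norms multiply under tensor products, so the chain rule and induction give $y_j'\le ay_j+Cae^{jw}$. Hence $y_j\le Ce^{jw}$ for $j\le k$.

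Let $\rho_*=\log^{-2}d$. We always have $e^{w(\rho_*)}\le1/\rho_1$. By (B), the expected length of the set of $\rho\le\rho_*$ at which the conditional covariance has norm above $2$ is at most $2\exp(-\log^2d)$. Outside that set $a\le C\sqrt{\log d}$, and on it $a\le1/\rho_1$. Thus
$$P(w(\rho_*)>1)\le4\rho_1^{-1}\exp(-\log^2d),$$
and so $Ee^{2kw(\rho_*)}\le C$. Since $w(\rho_2)\le w(\rho_*)+\log(M/\rho_*)+C$, we obtain
$$E|D^kF(\Gamma)|^2\le Cd\,(\tau\log^4d)^k .$$

If $F_n$ is the component of degree $n$ in the Hermite expansion of $F$, the left side equals $\sum_nn(n-1)\cdots(n-k+1)E|F_n|^2$. Truncation at degree $\tau d^\delta$ therefore leaves a mean square error of at most $Cd(d^{-\delta}\log^4d)^k$. This is below $d^{-4b}$ when $k$ is large.

Multiply the truncated series by $(\mathrm{Cov}\,G)^{1/2}$. It has at most $d(d+1)^{\tau d^\delta}$ coefficients in the orthonormal Hermite basis, each $O(\sqrt d)$. Round them so that the additional mean square error is at most $d^{-4b}$. The resulting polynomial $p$ takes at most $\exp(\tau d^{2\delta})$ bits, and it is the label.

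Recall that $Z_{\rho_2}/\rho_2=\bar G+\Gamma/\rho_2$. Adding up the errors, we can couple $G$ with $p(\Gamma)$ so that they differ by at most $d^{-b}/2$, except with probability $d^{-b}/2$. For two bodies with the same label, glue the two couplings. ∎

From now on, a quantity is *negligible* if it can be made smaller than any prescribed power of $1/d$ by taking the constant $b$ large enough. Primes refer to a second body $K'$ in the class of $K$.

**Lemma 6:**

*The following are negligible: $E|D^j(\varphi-\varphi')(G)|^2$ for each fixed $j\ge1$; $\mathrm{TV}(\nu,\nu')$; and $E\,\mathrm{TV}(q(\cdot\mid X),q'(\cdot\mid X))$.*

**Proof of Lemma 6:**

Put $R=\nabla\varphi-\nabla\varphi'=\nabla W'-\nabla W$ and $f=\langle\nabla W',R\rangle-\mathrm{div}R$. Integration by parts gives $Ef(G)=E|R(G)|^2$ and $Ef(G')=0$. By Lemma 3(iii) and $|m|\le d+1$, we have $|f|+|\nabla f|\le d^C(1+|g|)$. The coupling of Lemma 5 now shows that $E|R(G)|^2$ is negligible.

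If $h$ is an entry of $D^j(\varphi-\varphi')$, then under $\nu$,
$$E|\nabla h|^2=E\,h\,(\langle\nabla W,\nabla h\rangle-\Delta h)\le d^C(Eh^2)^{1/2}.$$
The exponents $C$ here do not depend on $b$. The first claim follows by induction on $j$.

The Poincaré inequality for $\nu'$, applied to $\sqrt{d\nu/d\nu'}$, bounds the squared Hellinger distance by $C\log d\;E|R(G)|^2$. This gives the second claim.

Finally, $q'(\cdot\mid x)$ is $1$-strongly log-concave. Its logarithmic Sobolev inequality gives $E\,\mathrm{KL}(q(\cdot\mid X)\,\|\,q'(\cdot\mid X))\le\tau^2E|R(G)|^2$, and Pinsker's inequality gives the third claim. ∎

The lemma does not say that $\mu$ and $\mu'$ are close. The difference between them is repaired by tests.

## 5. The Generator

Fix $0<\delta<\alpha/20$, and put
$$\tau=d^{\alpha-3\delta},\qquad\rho=d^{-\delta},\qquad\Lambda=d^{1+\delta}/\tau .$$
Choose once and for all a model body $K'$ in each class of Lemma 5.

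Given $K_0\in\mathcal K_d$, let $K$ be an isotropic affine image of it. The directory holds the label of $K$. It also holds an affine map $\Phi$, rounded to $O(d^2\log d)$ bits, for which $K_1=\Phi K_0$ lies between $(1-d^{-b})K$ and $(1+d^{-b})K$. The total is less than $\exp(d^\alpha)$ bits, and a test for $K_1$ costs one test for $K_0$.

**Generator for a Convex Body**

```
(NOTE: only step 4 makes tests.)
1. Generate X' uniformly in the model body K'.
2. Generate G with density q'(.|X'). Put m' <- m'(G), Σ' <- Σ'(G).
3. Y <- ρ Σ'^(-1/2) (X' - m') + Γ.
4. Generate X approximately from density (4), by the loop given below.
RETURN Φ^(-1) X
```

The density in step 4 lives on the ball $3dB$, where it is proportional to
$$q'(G\mid x)\,\exp\Big(-\tfrac12\big|Y-\rho\,\Sigma'^{-1/2}(x-m')\big|^2-U(x)\Big),\qquad U(x)=\Lambda\big(\|x-m'\|_{K_1-m'}-1\big)_+ . \tag{4}$$
Only the penalty $U$ is unknown to the generator. A run that tries to exceed $d^{2+5\delta}/\tau^2$ tests is stopped and returns $0$.

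**Theorem 2:**

*For $b$ large enough, this method has storage at most $\exp(d^\alpha)$, makes at most $d^{2-2\alpha+11\delta}$ tests, and has total variation error $o(1)$, uniformly over $\mathcal K_d$.*

**Proof of Theorem 2:**

The first two claims hold by construction. We prove the third in four steps.

*Good addresses.* Let $\hat\pi_g$ be the law on $K_1$ with density proportional to $q'(g\mid x)$. By Lemma 6, replacing $K$ by $K_1$ and $q$ by $q'$ changes the joint law of a uniform point and its address negligibly. Hence $\mathrm{TV}(\pi_g,\hat\pi_g)$ has negligible mean under $\nu$.

Call $g$ good if $|g|\le d$, and if $\mathrm{TV}(\pi_g,\hat\pi_g)$ and $|D^j(\varphi-\varphi')(g)|$, $1\le j\le2k_0$, are at most the square roots of their negligible mean bounds. By Markov's inequality and Borell's lemma, the other addresses have negligible probability.

Let $g$ be good. Then $m-m'$ and $\Sigma-\Sigma'$ are negligible, while $\Sigma,\Sigma'\ge d^{-13}I$. In coordinates that make $\pi_g$ isotropic, every halfspace at distance $1/4$ from the origin has mass at least $1/e-1/4>0.1$. Since $\pi_g(K_1)>0.9$, it follows that
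$$K_1\supseteq m+\tfrac14\Sigma^{1/2}B\supseteq m'+\tfrac15\Sigma'^{1/2}B. \tag{5}$$

*The penalty is strong enough.* Let $u=d^{-6}$. We have $K\subseteq K_1+\eta B$ with $\eta$ negligible, and (5) gives $2m-m'+(\eta/u)B\subseteq K_1$. By convexity,
$$(1-2u)K+2um\subseteq(1-u)K_1+um'.$$
Let $p(g)$ be the mass that $\hat\pi_g$ puts outside the right-hand set. By Lemma 4, the integral of $p$ over the good addresses is at most $Cu(d/\tau)\log^3d$. Therefore, with $\nu$-probability $1-o(1)$, the address is good and $p(g)\le u\Lambda d^{-\delta/2}$. Fix such an address.

Let $V(t)$ be the integral of $q'(g\mid x)$ over $3dB\cap(m'+t(K_1-m'))$. By Prékopa's theorem, $V$ is log-concave. Since $V(1-u)=(1-p)V(1)$, we have $V(1+t)\le V(1)e^{2pt/u}$ for $t\ge0$. Hence
$$\int_{3dB}q'(g\mid x)e^{-U(x)}\,dx=\int_0^\infty\Lambda e^{-\Lambda t}V(1+t)\,dt\le(1+o(1))V(1).$$
Thus the law $\tilde\pi_g\propto q'(g\mid x)e^{-U(x)}$ on $3dB$ is within $o(1)$ of $\hat\pi_g$, and hence of $\pi_g$.

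*The model can stand in for the body.* By Lemma 3(iii) and the lower bounds on $\Sigma,\Sigma'$, the standardized versions of $\pi_g$ and $\pi'_g$ have moments up to order $2k_0$ that differ negligibly. Also, standardizing $\pi_g$ with $(m',\Sigma')$ instead of $(m,\Sigma)$ moves its points negligibly. By Lemma 2, the law of $Y$ given $G=g$ changes by $o(1)$ if $X'$ is drawn from $\pi_g$ instead of $\pi'_g$. The same then holds with $\tilde\pi_g$ in place of $\pi_g$.

Now (4) is exactly the conditional law of a point from $\tilde\pi_g$, given an observation $Y$ formed as in step 3. So if step 4 were exact, the law of $X$ given $G=g$ would be within $o(1)$ of $\pi_g$. The generator draws $G$ from $\nu'$, which is close to $\nu$, and $\int\pi_g\,\nu(dg)=\mu$. Hence $X$ would be within $o(1)$ of the uniform law on $K$, and of that on $K_1$.

*The loop.* Use the coordinates $\Sigma'^{-1/2}(x-m')$. Density (4) becomes $e^{-f-U}$, where $f$ is known and $\rho^2$-strongly convex, with a domain of diameter at most $d^8$. The function $U$ is convex, and it is $5\Lambda$-Lipschitz by (5). Bisection evaluates it to within $d^{-10}$ with $O(\log d)$ tests.

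We use the proximal sampler of Lee, Shen and Tian (2021), with a rejection step in the spirit of Gopi, Lee and Liu (2022). Put $h=(\Lambda\log d)^{-2}$. Let $Q_w$ be the known law proportional to $\exp(-f(x)-|x-w|^2/2h)$, and let $R_w\propto e^{-U}Q_w$.

```
X <- 0
FOR i := 1 TO ceiling( (log d)^2 / (ρ^2 h) ) DO
    w <- X + sqrt(h) Γ
    Generate X0 from Q_w.
    REPEAT
        Generate X from Q_w.
        Accept with probability min(1, exp(U(X0) - U(X) - 2)).
    UNTIL Accept
RETURN X
```

Under $Q_w$, concentration gives $P(|U-EU|>t)\le2\exp(-t^2\log^2d/50)$. Suppose that $|U(X_0)-EU|\le1$. Then the inner loop has a bounded expected number of iterations. The minimum truncates only where $U<EU-1$, and the $R_w$-mass of this set is smaller than any power of $1/d$. So each pass, including the errors in $U$, draws from $R_w$ up to total variation $O(d^{-10})$. There are fewer than $d^3$ passes, and we may treat them as exact.

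Let $W_2$ be the Wasserstein distance between $R_w$ and $R_{w'}$. The sum of the two relative entropies between these laws is $1/h$ times the inner product of $w-w'$ with the difference of their means. Talagrand's inequality, used in both directions, gives
$$(\rho^2+1/h)W_2^2\le|w-w'|\,W_2/h .$$
Each pass therefore contracts Wasserstein distances by a factor $1/(1+\rho^2h)$. It also preserves (4). Before the last pass, the distance to (4) is smaller than any power of $1/d$, and the normal step of the last pass turns this into a total variation bound.

Outside an event of probability $o(1)$, the expected number of tests is $O(\Lambda^2\rho^{-2}\log^5d)=o(d^{2+5\delta}/\tau^2)$. So the run is stopped with probability $o(1)$. ∎

## 6. A Lower Bound

The hard bodies are random polytopes of the kind used by Nazarov (2003), intersected with a ball. Almost all their volume lies at a radius where a typical direction violates about $d/\log S$ constraints. We show that it takes about the square of this number of tests to find a point of the body at that radius in a new direction.

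**Theorem 3:**

*For fixed $0<\alpha<1$ and $0<\delta<(1-\alpha)/3$, and all large $d$,*
$$T\big(d,\lceil\exp(d^\alpha)\rceil\big)\ge c\,d^{2-2\alpha-5\delta}.$$

Let $S=\lceil\exp(d^\alpha)\rceil$, and put
$$\beta^2=d^{\alpha+\delta},\qquad\lambda=d^{1-\alpha-2\delta},\qquad R=(\log d)^{2/3},\qquad n=\lfloor\lambda^2d^{-\delta}\rfloor,$$
$$N=\lambda\beta e^{\beta^2/2},\qquad h_0=\beta-5R/\beta,\qquad h_1=\beta-4R/\beta .$$
Let $\Pi$ be a Poisson process on $R^d$ with intensity $N\gamma$, and let
$$K=\{y:\ |y|\le1/h_0,\ \langle a,y\rangle\le1\text{ for all }a\in\Pi\}.$$
A point $y$ is *deep* if $|y|\ge1/h_1$. Its direction is $y/|y|$. The origin is assigned an arbitrary direction.

Consider a deterministic algorithm, chosen independently of $\Pi$, which makes $S+d$ runs of $n$ tests each. A run *succeeds* if it tests a deep point of $K$ whose direction is at distance at least $1$ from all directions tested in earlier runs.

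**Lemma 7:**

*All runs succeed with probability at most $100^{-(S+d)}$.*

**Proof of Lemma 7:**

*Conditioning.* After a test with direction $v$, reveal all points of $\Pi$ in the halfspace $\langle a,v\rangle>h_0$. They determine the answer. Given everything revealed, $\Pi$ is still a Poisson process outside the union of these halfspaces.

Suppose that a run succeeds with direction $x$, and consider its first test whose direction is within $R/\beta$ of $x$. There are $n$ possible positions for this test. Fix one, and condition on all that was revealed before it. Let $e$ be the direction of this test, and let $\Omega$ be the union of the earlier halfspaces.

Let $\mathcal E$ be the event that the run succeeds with some direction $x$ for which this is the first such test. Put $\lambda_0=\lambda e^{-4R}$. It suffices to show that $P(\mathcal E)\le 2e^{-\lambda_0/20}$, for then each run succeeds with conditional probability at most $1/100$.

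We have $\gamma(\Omega)=o(1)$. So, except with probability $e^{-cN}$, at least $N/2$ points lie outside $\Omega$. Condition on their number, and list them as independent vectors $a_1,a_2,\dots$.

Answer each remaining test $y$ of the run as follows. If the ball and the points in $\Omega$ do not exclude $y$, ask $a_1,a_2,\dots$ in turn whether $\langle a_i,y\rangle>1$, and stop at the first yes. The answers confine each $a_i$ to a set $C_i$, which is initially $\Omega^c$. Given the answers, the $a_i$ are independent with laws $\gamma(\cdot\mid C_i)$.

Give each $a_i$ a weight $\kappa_i$, initially $1$. Multiply it by $1/n$ after a yes, and by $1-1/n$ after a no. *Freeze* the pair $(C_i,\kappa_i)$ at its $k$-th yes, where $k=\lceil\lambda d^{-2\delta/3}\rceil$. The point is still questioned afterwards, but its pair is no longer updated. At most $n/k=o(\lambda_0)$ pairs are frozen, and always $\kappa_i\ge n^{-k}/4$.

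*A signed measure that detects violations.* Put $\Xi=I-(1-\beta^{-2})ee^T$. For a unit vector $x$ with $|x-e|\le R/\beta$, put $\sigma^2=x^T\Xi x\le(1+R^2)/\beta^2$ and $\zeta(a)=(\langle a,x\rangle-\beta)/\sigma$. Let $\omega_0,\omega_\pm$ be the normal laws with covariance $\Xi$ and means
$$z_0=\beta x,\qquad z_\pm=\beta x\pm\Xi x/\sigma .$$
Then $d\omega_\pm/d\omega_0=e^{\pm\zeta-1/2}$. Since $\Xi^{-1}\ge I$, we also have $d\omega_0/d\gamma\le\beta e^{\beta^2/2+\beta\sigma\zeta}$.

The function $1.1-0.45e^{-1/2}\cosh\zeta$ is at most $1$, and it is negative outside the slab $H=[|\zeta|\le3]$. Thus, with $L=\beta e^{\beta^2/2+4R}=N/\lambda_0$,
$$1.1\,\omega_0(C)-\tfrac{0.9}4\big(\omega_+(C)+\omega_-(C)\big)\le L\,\gamma(C\cap H)\quad\text{for all Borel sets }C. \tag{6}$$
Every $a\in H$ has $\langle a,x\rangle>h_1$, so it excludes every deep point with direction $x$.

On $\mathcal E$, take for $x$ the successful direction. Let $v$ be a direction tested before $e$, and put $s=\beta|v-x|$. Then $s\ge R$, and $s\ge\beta$ if $v$ belongs to an earlier run. Under $\omega_0$, $\langle a,v\rangle$ has mean $\beta-s^2/(2\beta)$ and variance at most $(1+4s^2)/\beta^2$. It exceeds $h_0$ with probability at most $e^{-cs^2}$. Hence
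$$\omega_0(\Omega)\le ne^{-cR^2}+(S+d)ne^{-c\beta^2}=o(1). \tag{7}$$

*Removing the dependence on $x$.* The direction $x$ is chosen adaptively. We deal with this by a change of measure, as in PAC-Bayesian bounds (Catoni, 2007). Let $\varepsilon=d^{\delta/3}/\lambda$. For $\theta=(\theta_0,\theta_+,\theta_-)$, put $\omega_j^\theta=N(\theta_j,(1-\varepsilon)\Xi)$. Under $\mathbf P$, let the $\theta_j$ be independent with law $N(\beta e,\varepsilon\Xi)$. Under $\mathbf P_x$, let them be independent with laws $N(z_j,\varepsilon\Xi)$. Since $|\Xi^{-1/2}(z_j-\beta e)|\le R^2/2+R+1$,
$$\mathrm{KL}(\mathbf P_x\|\mathbf P)\le R^4/\varepsilon=o(\lambda_0). \tag{8}$$

Under $\mathbf P_x$, the mean of $\omega_j^\theta(C)$ is exactly $\omega_j(C)$. Write $\theta_j=z_j+\sqrt\varepsilon\,\Xi^{1/2}\xi$ with $\xi$ standard normal. By the Neyman–Pearson lemma, the standard normal quantile of $\omega_j^\theta(C)$ is $\sqrt{2\varepsilon}$-Lipschitz in $\xi$, unless $C$ or its complement is null. Put $\ell=k\log n+5$. By the usual bound on Mills' ratio, $\log(\omega_j^\theta(C)+e^{-\ell})$ is then $O(\sqrt{\varepsilon\ell})$-Lipschitz. Since $\varepsilon\ell\log d\to0$, Gaussian concentration shows that for each set $C$,
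$$|\omega_j^\theta(C)-\omega_j(C)|\le0.1\,\omega_j(C)+e^{-\ell} \tag{9}$$
except with $\mathbf P_x$-probability $d^{-10}$.

The points that never say yes fall into at most $n+1$ intervals of indices with identical histories. So a given history involves only $O(n^2)=O(d^4)$ distinct sets $C_i$, even if both possible outcomes of every question are counted. For each history in $\mathcal E$, (9) therefore holds for all these sets with $\mathbf P_x$-probability at least $1/2$.

*A supermartingale.* For fixed $\theta$, put
$$\Psi(C,\kappa)=\omega_0^\theta(C)-\tfrac14\big(\omega_+^\theta(C)+\omega_-^\theta(C)\big)-\frac\kappa{10},\qquad Y_i=\frac{\Psi(C_i,\kappa_i)_+}{L\,\gamma(C_i)},\qquad Z=\prod_i\Big(1-\frac{Y_i}2\Big).$$
The function $\Psi$ is additive over the two outcomes of a question, and it is negative on an outcome of probability zero. Hence each $Y_i$ is a submartingale.

Consider only those $\theta$ for which initially $\Psi\ge1/4$ and $Y_i\le1$. Stop before any question that could make some $Y_i$ exceed $1$. Each question changes only one factor, so the stopped process $Z$ is a positive supermartingale. It starts below $e^{-\lambda_0/16}$.

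Let $\mathcal B(\theta)$ be the event that the initial conditions hold and the stopped process reaches $2^{-n/k}$. By the maximal inequality,
$$P(\mathcal B(\theta))\le2^{n/k}e^{-\lambda_0/16}\quad\text{for every }\theta. \tag{10}$$

Now take a history in $\mathcal E$, and a $\theta$ that satisfies (9) for all its sets. By (7), the initial value of $\Psi$ is at least $1/4$. Since $1.5e^{-\ell}\le\kappa/10$, (6) and (9) give $\Psi(C,\kappa)\le L\gamma(C\cap H)$ for all pairs involved. So the initial conditions hold, and the process is never stopped.

After the successful test, every unfrozen $C_i$ misses $H$, and so its $Y_i$ is $0$. Then $Z\ge2^{-n/k}$, and $\mathcal B(\theta)$ occurs.

Thus, for each history in $\mathcal E$, the set of $\theta$ for which $\mathcal B(\theta)$ occurs has $\mathbf P_x$-measure at least $1/2$. By (8), its $\mathbf P$-measure is at least $\exp(-2R^4/\varepsilon-2)=e^{-o(\lambda_0)}$. Integrating (10) with respect to $\mathbf P$ bounds the conditional probability of $\mathcal E$ by $e^{-\lambda_0/20}$. Adding $e^{-cN}$ completes the proof. ∎

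**Proof of Theorem 3:**

We guess the directory and repeat the task many times, a standard device against advice (see e.g. Chung et al., 2020).

The expected number of points of $\Pi$ in a halfspace $\langle a,v\rangle>h_0$ is at most $\lambda_1=\lambda e^{5R}$. So $K$ fills on average a fraction at least $e^{-\lambda_1}$ of the ball of radius $1/h_0$. It therefore fills a fraction at least $e^{-\lambda_1}/2$ with probability at least $e^{-\lambda_1}/2$. The probability that some $a\in\Pi$ has $|a|>4\sqrt d$ is at most $Ne^{-4d}=o(e^{-\lambda_1})$. Hence, with probability at least $e^{-\lambda_1}/4$, the body has this much volume and $4\sqrt d\,K\in\mathcal K_d$. Call such a body regular. The scale factor plays no further role.

The points that are not deep fill a fraction $(h_0/h_1)^d\le\exp(-R\lambda d^\delta)$ of the ball. The points whose direction is within distance $1$ of one of $(S+d)n$ given directions fill at most $(S+d)ne^{-d/8}$. Both fractions are $o(e^{-\lambda_1})$.

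Suppose that a method with storage $S$ makes at most $n/200$ tests on average. Stop it after $n-1$ tests, let it test its own output, and run it $S+d$ times. For a regular body with the correct directory, each run succeeds with conditional probability at least $3/4-1/100-o(1)>1/2$. If the directory is instead a uniformly random string, all runs succeed with probability at least
$$\tfrac14e^{-\lambda_1}\,2^{-S}\,2^{-(S+d)}>100^{-(S+d)}.$$
Fixing the string and the generator's random choices contradicts Lemma 7. ∎

Theorem 1 follows from Theorems 2 and 3, since $\delta$ can be taken arbitrarily small.

We end with a remark on the scope of the result. The lower bound applies in particular to exact generators, and to running time. The upper bound concerns only the storage that depends on the body and the number of tests. Our generator is approximate, and we make no claim about the time needed to build the directory or to work with the model body. Whether the same trade-off can be reached by an exact generator, and whether the factor $d^{o(1)}$ can be reduced to a power of $\log d$, remain open.
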